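# LEARN FROM WHAT DIFFERS: THE EXACT SPEED LIMIT OF TASK-PRIORITIZED DISTILLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Task-prioritized distillation, as in the FORTE router, allows only teacher updates that are aligned with the task gradient and no larger than it. At distillation strength $\lambda$, such an update improves the first-order progress of one step by a factor of at most $1+\lambda$. The known acceleration guarantee stays below this factor. We ask how much the best teacher can gain over a whole run, and we answer the question for least-squares tasks. The speed limit is set by the lowest place in the Hessian spectrum where consecutive eigenvalues differ by a factor of at least $1+\lambda$. Without such a gap, the optimal asymptotic rate is independent of the condition number $\kappa$. For power-law tasks with supervised loss $T^{-\zeta}$, we determine the optimal scaling law for every $\zeta>0$. The exponent cannot change below an explicit threshold, improves continuously above it, and diverges at $\zeta=1$. Finally, on power-law spectra, one frozen least-squares teacher attains the asymptotic contraction $1-\Theta(\kappa^{-1/(1+\lambda)})$. At FORTE's setting $\lambda=1$, this is the square-root dependence usually obtained with momentum.

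## 1 INTRODUCTION

A teacher can supply information that a student would acquire only slowly from labels. It can also pull the student away from its task. Gradient-based gates guard against this by comparing each teacher signal with the task gradient (Du et al., 2018; Dery et al., 2021). FORTE (Anonymous, 2027), developed for molecular property prediction, controls both direction and size. Its routed update $a$ and task gradient $g$ satisfy $\|a\|^2\le\langle g,a\rangle$.

This safeguard appears to limit what can be taught. Even a teacher that knows the solution cannot move the student faster than the task gradient permits. Theorem B.16 of the FORTE paper shows that routing reduces a sufficient iteration budget, but the factor in its Eq. (137) is less than $1+\lambda$. An update that merely repeats the task gradient already multiplies the step size by $1+\lambda$.

We therefore ask: **what is the fastest training that any teacher can produce through this router?**

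The answer can be far better than the one-step bound suggests. The router limits the total size of the update, but the allowance supplied by one direction can be spent in another. A teacher can keep some error in high-curvature directions and use their gradient to remove error from low-curvature directions. We determine how far this can go. Earlier work is discussed in Appendix A.

We make three contributions.

- We prove a **spectral gap law** for the optimal linear rate, with a lower bound that covers arbitrary adaptive teachers.
- We determine the **optimal scaling law** for power-law least squares, including both critical cases.
- We construct a **frozen least-squares teacher** with unbounded speed-up. Its exponent $1/(1+\lambda)$ is optimal among diagonal teachers that do not overshoot.

## 2 THE SPEED LIMIT OF ROUTED DISTILLATION

### 2.1 A Naive Speed Limit

**The Student Model.** The parameters $w$ lie in $\mathbb R^N$ or $\ell^2$ and start at $w_0=0$. In an eigenbasis of its Hessian $H$, the excess task loss is

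$$F(w)=\tfrac12\sum_j\sigma_j(w_j-w_j^\star)^2,\qquad \sigma_1\ge\sigma_2\ge\dots>0,\qquad 0<F(0)<\infty .$$

As is usual in kernel regression, the target $w^\star$ may have infinite norm. We write $F_t=F(w_t)$, $G_t=\nabla F(w_t)$ and $\chi=1+\lambda$, with $\lambda>0$.

**The Teacher Models.** A run is *admissible* if

$$w_{t+1}=w_t-\eta(G_t+\lambda A_t),\qquad \|A_t\|^2\le\langle G_t,A_t\rangle . \tag{1}$$

The step size is fixed, with $0<\eta\chi\sigma_1<1$. Let $F_T^{\rm opt}$ be the infimum of $F_T$ over admissible runs.

Condition (1) follows from FORTE's certificate when the routed representation is $w$ itself, whatever the number of teachers. Conversely, FORTE can realize every finite admissible run, up to its numerical stabilizer (Proposition B.1).

Under restricted isometry, Lemma B.15 of the FORTE paper gives $\|A_t\|^2\le\Lambda\langle G_t,A_t\rangle$. Our lower bounds then apply with $\lambda\Lambda$ in place of $\lambda$, and our step-size condition becomes its Eq. (129).

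**A Naive Bound.** Condition (1) implies $\langle G_t,G_t+\lambda A_t\rangle\le\chi\|G_t\|^2$. This suggests a maximal speed-up of $\chi$, attained by $A_t=G_t$. However, the inequality compares steps taken from the same point, and the teacher also influences which points are visited.

### 2.2 The Sources of Acceleration

For $d=G+\lambda A$, condition (1) reads

$$\mathcal D(G,d):=\sum_j(d_j-G_j)(d_j-\chi G_j)\le0 . \tag{2}$$

We call $\mathcal D$ the *defect*. Its form allows two mechanisms.

- **Overtaking.** Coordinate $j$ can decay at rate $\sigma_j$ or $\chi\sigma_j$ with zero defect. It can therefore outpace coordinate $i$ whenever $\sigma_i<\chi\sigma_j$.
- **Transfer.** A coordinate moving at an intermediate rate has negative defect. This pays for arbitrary motion in other coordinates.

### 2.3 The Optimal Teacher

**Build up error.** When the target has infinite norm, the teacher first amplifies part of the error. The loss still decreases at every step.

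**Erase slow coordinates.** The teacher uses the gradient of the faster coordinates to set a long range of slow errors to zero.

**Climb the spectrum.** It alternates overtaking and transfer to move the remaining error to higher curvature. This continues until it meets a gap of ratio $\chi$.

### 2.4 Theoretical Guarantees

Call $j\ge2$ a *gap* if $\sigma_{j-1}\ge\chi\sigma_j$. Assume there are finitely many gaps. Let $k$ be the largest, with $k=1$ if there are none, and set

$$\varrho=1-\eta\chi\sigma_k .$$

**Theorem 2.1 (Spectral gap law).** *For every $w^\star\in\ell^2$, some admissible run has $F_t=O(\varrho^{2t})$. On an open cone of targets, $F_T^{\rm opt}=\Theta(\varrho^{2T})$. The cone contains every nonzero target with $w^\star_1=\dots=w^\star_{k-1}=0$, and so contains all nonzero targets when there is no gap.*

A *power-law task* has

$$\sigma_j=\sigma_1j^{-\alpha},\qquad \sigma_j(w_j^\star)^2\asymp j^{-1-\alpha\zeta},\qquad j\ge1, \tag{3}$$

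with $\alpha,\zeta>0$. Supervised gradient descent then has loss $\Theta(T^{-\zeta})$, and $k=\lfloor(1-\chi^{-1/\alpha})^{-1}\rfloor$. Define

$$\vartheta=\left(\frac{\sqrt{1+\lambda}-1}{\sqrt{1+\lambda}+1}\right)^2 .$$

**Theorem 2.2 (Optimal scaling law).** *For a power-law task, as $T\to\infty$:*

| Supervised exponent | $F_T^{\rm opt}$ |
|---|---|
| $\zeta<1-\vartheta$ | $\Theta(T^{-\zeta})$, and every admissible run has this order |
| $\zeta=1-\vartheta$ | $\Theta\big(T^{-\zeta}(\log T)^{-2\zeta/\vartheta}\big)$ |
| $1-\vartheta<\zeta<1$ | $\Theta\big(T^{-\zeta\vartheta/(1-\zeta)}\big)$ |
| $\zeta=1$ | $\exp(-\Theta(T^{\vartheta}))$ |
| $\zeta>1$ | $\exp(-\Theta(T))$, and Theorem 2.1 applies |

The teachers in these theorems are tailored to the run. We also consider the frozen teacher loss $\frac12\sum_j b_j(w_j-w_j^\star)^2$ with $b_j>0$. This is squared-error feature matching through a linear head, and it shares the task's minimizer. If $U_t$ is its gradient, FORTE gives

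$$A_t=\frac{\max\{\langle G_t,U_t\rangle,0\}}{\|U_t\|^2}\,U_t \tag{4}$$

when the moving average, clipping and numerical stabilizers are switched off. Call this teacher *non-overshooting* if $\eta(\sigma_i+\lambda b_i\sigma_j/b_j)<1$ for all $i,j$. No error coordinate then changes sign.

**Theorem 2.3 (One frozen teacher).** *Use the router (4) in dimension $N$.*

*(a) For any spectrum there are weights $b_j$ such that $F_t^{1/t}\to\varrho^2$ for all sufficiently small $\eta$ and all targets without zero coordinates.*

*(b) Let $\sigma_j=\sigma_1j^{-\alpha}$, fix $\eta\sigma_1\in(0,1/\chi)$, and let $\kappa=N^\alpha\to\infty$. Some non-overshooting weights give*

$$\lim_{t\to\infty} F_t^{1/t}=1-\Theta\big(\kappa^{-1/(1+\lambda)}\big)$$

*for all targets without zero coordinates. For any non-overshooting weights, the limit is at least $1-O(\kappa^{-1/(1+\lambda)})$ on a nonempty open set of targets.*

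## 3 CONSEQUENCES

### 3.1 RQ1: How Many Iterations Can a Teacher Save?

**Corollary 3.1.** *In finite dimension, suppose all ratios $\sigma_j/\sigma_{j+1}$ are at most $r$, where $1<r<\chi$. Let $\eta=1/(2\chi\sigma_1)$, $\kappa=\sigma_1/\sigma_N$ and $\epsilon\le1/4$. For the worst target, the best teacher needs $\Theta(\kappa+\log(1/\epsilon))$ steps to reach $F_t\le\epsilon F_0$. The constants depend only on $\lambda$ and $r$.*

**Findings.** The supervised complexity $\kappa\log(1/\epsilon)$ becomes a sum. An initial cost of order $\kappa$ remains for every teacher, including those of Theorem 2.3.

### 3.2 RQ2: Can a Teacher Stay Ahead Throughout Training?

**Corollary 3.2.** *For a power-law task with $\zeta<1$, suppose an admissible run has $F_t\le M(t+1)^{-\zeta}$ for all $t<T$. Then $F_T\gtrsim M^{-\zeta/(1-\zeta)}T^{-\zeta}$, with a constant independent of the run, $M$ and $T$.*

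**Findings.** To finish ahead of supervised training by a large factor $S$, the student must earlier be behind by a factor $\Omega(S^{(1-\zeta)/\zeta})$. For $\zeta<1$, no single run has $F_t=o(t^{-\zeta})$, so the improved rates require a teacher that depends on the horizon. The intermediate regime has width $\vartheta\approx0.029$ at $\lambda=1$ and $\vartheta=1/4$ at $\lambda=8$.

### 3.3 RQ3: Which Frozen Teachers Help?

A perfectly aligned teacher, $b_j=\sigma_j$, only multiplies the step size by $\chi$. A teacher pointing straight at the solution, $b_j=1$, has the same asymptotic rate on an open set of targets (Lemma B.10). The teacher of Theorem 2.3(b) instead has $b_j$ roughly proportional to $\sigma_j^{-1/\lambda}$ on the slow coordinates.

**Findings.** In this class, large gains require teacher curvature that increases as task curvature decreases.

## 4 CONCLUSION

Bounding the teacher by the task gradient does not limit acceleration to a constant factor. For least squares, the actual limits are spectral gaps and the distance that an admissible run can travel.

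Our results concern full-batch training loss. The constructions route a single vector and use teachers that know the target, so they do not predict gains on molecular benchmarks. We leave open the best rate for frozen quadratic teachers that overshoot or do not commute with $H$.

## AI USE STATEMENT

This paper was written by an AI system. No experiments were run, and the proofs have not been machine-checked.

# APPENDIX

## A RELATED WORK

### A.1 Auxiliary Gradients and Teaching

Du et al. (2018), Dery et al. (2021) and Yuan & Tao (2026) study auxiliary updates that preserve progress on the main task. Du et al. also remark that perfect alignment only changes the learning rate, and that transfer should come from imperfect alignment. Theorem 2.3 makes this quantitative.

Without the cap (1), auxiliary losses can help through similar Hessians (Chayti & Karimireddy, 2022) or through a shared minimizer and complementary curvature (Efroni et al., 2025). The view of a teacher as a controller that knows the target comes from machine teaching (Liu et al., 2017; Lessard et al., 2019). There the teacher chooses examples.

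### A.2 Inexact Gradients and Spectral Methods

After rescaling, (1) is a relative gradient error of size $\lambda/(2+\lambda)$. Vernimmen & Glineur (2025) study the least favorable such errors, whereas we study the most favorable. Velikanov & Yarotsky (2022) give tight power-law rates for methods without a teacher.

Several of our techniques are classical. Adding a quadratic constraint to a quadratic potential is standard in robust control (Lessard et al., 2016). Spectral gaps produce invariant cones in the theory of inertial manifolds (Miklavčič, 1991). Colonius & Kliemann (2000) relate attainable exponents of bilinear systems to controllability of directions. Tracking normalized spectral weights goes back to Akaike (1959).

### A.3 Positioning

The closest result is Theorem B.16 of the FORTE paper. It covers all smooth Polyak–Łojasiewicz losses and improves an upper bound by a constant factor. For least squares, we obtain unbounded improvements in the actual loss together with matching lower bounds. To our knowledge, Theorems 2.1–2.3 are new.

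## B ANALYSIS

### B.1 Admissible runs and the actual router

Replacing $H$ by $\eta H$, we assume $\eta=1$ and $\chi\sigma_1<1$. The error $x_t=w_t-w^\star$ satisfies $x_{t+1}=x_t-d_t$ and $G_t=Hx_t$. We also regard $F$ as a function of the error, and a superscript $+$ denotes the next step. Put

$$c=\frac{1+\chi}2,\qquad \mu=\sqrt\chi,\qquad s=\mu-1,\qquad \epsilon_0=\frac{\lambda}{4c}.$$

Then $\vartheta=s^2/(\mu+1)^2$. Expanding (2) gives

$$\mathcal D(G,d)=\|d-cG\|^2-\tfrac{\lambda^2}4\|G\|^2=\|d-\mu G\|^2-s^2\langle G,d\rangle . \tag{5}$$

The defect is additive over coordinates, so admissible runs on disjoint sets of coordinates can be combined.

An admissible step has $\|G\|^2\le\langle G,d\rangle\le\chi\|G\|^2$. With (2), this gives $\|d\|^2\le\chi\langle G,d\rangle$. Hence

$$F-F^+=\langle G,d\rangle-\tfrac12\langle d,Hd\rangle\ge\tfrac12\langle G,d\rangle\ge\frac{\|d\|^2}{2\chi}. \tag{6}$$

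**Proposition B.1 (Realization by FORTE).** *Consider FORTE with one teacher, routed representation $w$, compatibility threshold zero, null-route constant $\varepsilon_\omega$, and any other router parameters. Every finite run that is admissible at strength $\lambda/(1+\varepsilon_\omega)^2$ is produced at strength $\lambda$ by a fixed smooth teacher loss.*

*Proof.* We choose the teacher gradients $u_t$ in order. If $A_t=0$, take $u_t=0$. Otherwise take $u_t=\delta A_t/\|A_t\|$, and let $v$ be the projection of $G_t$ onto this direction. By (1), $A_t=\beta v$ with $0<\beta\le1$.

Equations (7)–(10) of the FORTE paper return $(\omega q)^2v$, where

$$q=\min\left\{\frac{c_{\max}\delta}{\|G_t\|},\frac{\delta}{\max\{\delta,\widehat\nu,\varepsilon_c\}}\right\},\qquad \frac1{1+\varepsilon_\omega}\le\omega\le1 .$$

Here $\widehat\nu$ is a convex combination of $\delta$ and the earlier norms. Both $q$ and $\omega$ are continuous in $\delta$. Moreover, $q\to0$ as $\delta\to0$, and $q=1$ for large $\delta$. Some $\delta$ therefore gives $(\omega q)^2=\beta/(1+\varepsilon_\omega)^2$, as required.

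By (6), the iterates are distinct as long as the gradient is nonzero. Using bump functions, choose a smooth head $p$ with $p(w_t)=1$ and $\nabla p(w_t)=u_t$. The teacher loss $p^2/2$ produces the run. ∎

### B.2 A gap limits the rate

**Lemma B.2 (Invariant cone).** *Let $l$ be a gap or $l=1$, and put $\varrho_l=1-\chi\sigma_l$. Define $Q_l(x)=\sum_jp_jx_j^2$ by*

$$p_j=\frac{\lambda\sigma_j}{2(1-\chi\sigma_j)}\quad(j\ge l),\qquad p_j=-\frac{\lambda\sigma_j}{2(1-\sigma_j)}\quad(j<l).$$

*Every admissible run satisfies $\lambda F_t\ge\varrho_l^{2t+1}Q_l(x_0)$.*

*Proof.* Put $r_j=1-\chi\sigma_j$ for $j\ge l$, and $r_j=1-\sigma_j$ for $j<l$. The $j$th term of the defect is

$$\mathcal D_j=\big(x_j^+-(1-\sigma_j)x_j\big)\big(x_j^+-(1-\chi\sigma_j)x_j\big).$$

In both cases, expansion gives

$$p_j\big((x_j^+)^2-r_j^2x_j^2\big)+\mathcal D_j=(1+p_j)(x_j^+-r_jx_j)^2 .$$

The right side is nonnegative because $p_j>-1/2$.

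For $j\ge l$ we have $p_j>0$ and $r_j\ge\varrho_l$. For $j<l$ we have $p_j<0$, and the gap gives $0<r_j\le\varrho_l$. Thus $p_jr_j^2\ge p_j\varrho_l^2$ for all $j$. Summing yields

$$Q_l(x^+)-\varrho_l^2Q_l(x)\ge-\mathcal D\ge0 .$$

Iterate this inequality and use $Q_l\le\lambda F/\varrho_l$. ∎

### B.3 Climbing the spectrum

**Lemma B.3 (Erasure).** *Let $I$ and $L$ be disjoint sets of coordinates, with $I$ finite and $\sigma_j\ge\sigma>0$ on $I$. If $\|x_L\|\le\epsilon_0\|x_I\|$, then $n=\lceil1/\sigma\rceil$ admissible steps can make $x_L=0$ while shrinking every coordinate outside $L$.*

*Proof.* Take $d=cG+\xi$, where $\xi$ points along $x_L-cHx_L$ and has length

$$\min\{\|x_L-cHx_L\|,\ \tfrac\lambda2\|G_I\|\}.$$

This is admissible by (5), and $\|x_L^+\|\le\max\{0,\|x_L\|-\frac\lambda2\|G_I\|\}$. Since $(1-c\sigma_j)^n\le1/2$ on $I$,

$$c\sum_{t<n}\|G_{t,I}\|\ge\|x_{0,I}-x_{n,I}\|\ge\tfrac12\|x_{0,I}\| .$$

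The total available reduction of $\|x_L\|$ is therefore at least $\epsilon_0\|x_{0,I}\|$. ∎

**Lemma B.4 (One move up).** *Let $i<m$ and $\Delta=\chi\sigma_m-\sigma_i>0$. An error supported on $\{1,\dots,m\}$ can be brought to one supported on $\{1,\dots,i\}$ in $O_\lambda(1/\Delta)$ admissible steps.*

*Proof.* Let $L=\{i+1,\dots,m\}$, $X=\|x_L\|$ and $Y=|x_i|$. We may assume $X>0$.

First take $n=\lceil1/\sigma_i\rceil$ steps with $d=cG+\xi$. Here $\xi$ is supported on coordinate $i$, has length $\frac\lambda2\sigma_mX\le\frac\lambda2\|G\|$, and has the sign that increases $Y$. Then $X$ decreases and $Y^+=(1-c\sigma_i)Y+\frac\lambda2\sigma_mX$. At the end,

$$Y\ge\frac\lambda2\sigma_mX\,\frac{1-(1-c\sigma_i)^n}{c\sigma_i}\ge\frac{\epsilon_0}{\chi}X .$$

Next take $d_j=\chi G_j$ on $L$ and $d_j=G_j$ elsewhere. Each step multiplies $X/Y$ by at most $(1-\chi\sigma_m)/(1-\sigma_i)\le1-\Delta$. After $\lceil\Delta^{-1}\log(\chi/\epsilon_0^2)\rceil$ steps, $X\le\epsilon_0Y$.

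Finally apply Lemma B.3 with $I=\{i\}$. The time bound follows from $\Delta\le\lambda\sigma_i<1$. ∎

**Lemma B.5 (Repeated moves).** *Suppose $\sigma_j\le r\sigma_{j+1}$ for $k\le j<m$, where $1<r<\chi$. An error supported on $\{1,\dots,m\}$ can be brought to one supported on $\{1,\dots,k\}$ in $O_{\lambda,r}(1/\sigma_m)$ admissible steps.*

*Proof.* Start with $m_0=m$. While $m_l>k$, let $m_{l+1}$ be the smallest index $i\ge k$ with $\sigma_i\le r\sigma_{m_l}$. The indices strictly decrease, and minimality gives $\sigma_{m_{l+2}}>r\sigma_{m_l}$.

By Lemma B.4, move $l$ takes $O_\lambda\big(1/((\chi-r)\sigma_{m_l})\big)$ steps. These costs sum geometrically. ∎

**Proof of Theorem 2.1.** Choose $m\ge k$ with $\|x_{0,>m}\|\le\epsilon_0\|x_{0,\le m}\|$. Erase the coordinates beyond $m$ by Lemma B.3. The finitely many ratios between indices $k$ and $m$ are below $\chi$, so Lemma B.5 applies. Afterwards take $d=\chi G$. Each remaining coordinate contracts by a factor at most $\varrho$.

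The lower bound is Lemma B.2 on the cone $\{Q_k>0\}$. ∎

**Proof of Corollary 3.1.** Here $k=1$, $\varrho=1/2$ and $\sigma_N=1/(2\chi\kappa)$. Lemma B.5 takes $O(\kappa)$ steps and does not increase the loss. Each later step with $d=\chi G$ divides the loss by four.

Conversely, $Q_1\ge\lambda F$, so Lemma B.2 gives $F_t\ge2^{-2t-1}F_0$. This forces $\Omega(\log(1/\epsilon))$ steps. If $w^\star$ is the $N$th unit vector, then $F_T\le F_0/4$ requires $\|w_T\|\ge1/2$. By (6), $\|w_T\|^2\le2\chi TF_0=T/(2\kappa)$, so $T\ge\kappa/2$. ∎

### B.4 How far an admissible run can travel

**Lemma B.6 (Energy estimate).** *For an admissible run with $x_0\in\ell^2$ and any $n\ge1$,*

$$F_t\le C_\lambda\big(\|x_0\|^2/n+F_0\big)(1+t/n)^{\vartheta-1}.$$

*Proof.* Define

$$E=F+\tfrac\mu2\|G\|^2,\qquad y=x-\tfrac{s^2}2G,\qquad v=d-\mu G,\qquad e=Hd .$$

Since $\langle e,d\rangle\ge\chi\|e\|^2$,

$$\begin{aligned}E-E^+&=\langle G,d\rangle-\langle e,v\rangle+\tfrac12\langle e,d\rangle-\tfrac\mu2\|e\|^2\\&\ge\langle G,d\rangle-\langle e,v\rangle+\tfrac{\mu s}2\|e\|^2 .\end{aligned}$$

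By (5), $\|v\|^2\le s^2\langle G,d\rangle$. Minimizing over $e$ gives the first inequality below, and completing a square gives the second:

$$E-E^+\ge\tfrac12\|G\|^2,\qquad s^2(E-E^+)\ge\|v-\tfrac{s^2}2e\|^2 . \tag{7}$$

Now $y^+=(y-\mu G)-(v-\frac{s^2}2e)$. Put $K=2\mu(3\mu+s^2)$. Using $\langle x,G\rangle=2F$ and (7),

$$\|y-\mu G\|^2=\|y\|^2-4\mu E+\tfrac K2\|G\|^2\le\|y\|^2-4\mu E^++K(E-E^+).$$

For $\tau>0$ and $B=K+s^2/\tau$, Young's inequality and (7) then give

$$\frac{\|y^+\|^2}{1+\tau}+(B+4\mu)E^+\le\|y\|^2+BE .$$

Choose $\tau_t=\vartheta/(t+n)$, so that $B_t=K+(\mu+1)^2(t+n)$. Then

$$(1+\tau_t)(B_t+4\mu)\ge B_t+s^2+4\mu=B_{t+1}.$$

Hence $V_t=\|y_t\|^2+B_tE_t$ satisfies $V_{t+1}\le(1+\tau_t)V_t$, and $V_t\le3(1+t/n)^\vartheta V_0$. Conclude using $F_t\le V_t/B_t$, $\|y_0\|\le\|x_0\|$ and $E_0\le2F_0$. ∎

For the rest of this subsection and the next, assume (3) with $\zeta\le1$. Implied constants may depend on the task and on $\lambda$. Define

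$$R_T=T^{\vartheta/2}\sum_{i\ge0:\,2^i\le T}2^{i(1-\vartheta-\zeta)/2}\asymp\begin{cases}T^{(1-\zeta)/2},&\zeta<1-\vartheta,\\ T^{\vartheta/2}\log(2T),&\zeta=1-\vartheta,\\ T^{\vartheta/2},&\zeta>1-\vartheta.\end{cases}$$

**Lemma B.7 (Reachable radius).** *Every admissible run has $TF_{T-1}\lesssim R_T^2$ and $\|w_T\|\lesssim R_T$.*

*Proof.* Write $d_t=P_tG_t$, where

$$P_t=\mathrm{Id}+\lambda\frac{A_tA_t^\top}{\langle G_t,A_t\rangle},$$

with $P_t=\mathrm{Id}$ if $A_t=0$. By (1), the spectrum of $P_t$ lies in $[1,\chi]$. Freeze these operators. The recursion $x\mapsto x-P_tHx$ is linear, and all its solutions satisfy (2).

Split $x_0$ into the bands $2^{-i-1}<\sigma_j\le2^{-i}$ with $2^i\le T$, and a remainder. Band $i$ has loss $O(2^{-i\zeta})$ and squared norm $O(2^{i(1-\zeta)})$. By Lemma B.6 with $n=2^i$, the solution started from this band has loss $O\big(2^{-i\zeta}(2^i/T)^{1-\vartheta}\big)$ at time $T-1$.

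The remainder has initial loss $O(T^{-\zeta})$, which cannot increase. Since $\sqrt F$ is a norm and $T^{(1-\zeta)/2}\lesssim R_T$, the triangle inequality proves the first claim.

Now apply (6) and Cauchy–Schwarz on the time blocks $[2^i-1,2^{i+1}-1)$:

$$\|w_T\|\le\sum_{2^i\le T}\sqrt{2\chi\,2^iF_{2^i-1}} . \tag{8}$$

The $i$th term is $O(R_{2^i})$, and $R_{2^i}\le(2^i/T)^{\vartheta/2}R_T$. Summing proves the second claim. ∎

**Lower bounds in Theorem 2.2.** By (3),

$$\sum_{j\le J}(w_j^\star)^2\asymp\begin{cases}J^{\alpha(1-\zeta)},&\zeta<1,\\ \log(2J),&\zeta=1.\end{cases} \tag{9}$$

Suppose $\|w\|\le R$ with $R\ge1$. Take the smallest $J$ for which this sum is at least $4R^2$. The first $J$ error coordinates have norm at least $R$, so $F(w)\ge\sigma_JR^2/2$. Therefore

$$F(w)\gtrsim R^{-2\zeta/(1-\zeta)}\quad(\zeta<1),\qquad F(w)\ge e^{-O(R^2)}\quad(\zeta=1). \tag{10}$$

Taking $R\asymp R_T$ gives the lower bounds in the first four rows. The first claim of Lemma B.7 completes the first row. The last row follows from Theorem 2.1 and from Lemma B.2 with $l=1$. ∎

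**Proof of Corollary 3.2.** We have $M\ge F_0$, and (8) gives $\|w_T\|\lesssim\sqrt M\,T^{(1-\zeta)/2}$. Apply (10). ∎

### B.5 Attaining the scaling law

Let $1-\vartheta\le\zeta\le1$. After changing signs of coordinates, assume $x_{0,j}>0$ for all $j$.

**Lemma B.8 (Building up error).** *There is an admissible run $x_t=y_t+z_t$ such that $0\le z_{t,j}\le|w_j^\star|$ and*

$$y_{t,j}=\Pi_t(1-\mu\sigma_j)^tj^{-(1+\alpha\vartheta)/2},\qquad \Pi_t\asymp t^{\vartheta/2}R_t,\qquad\|y_t\|\asymp R_t\quad(t\ge1).$$

*Proof.* Let $\Pi_0=\epsilon$ and $\Pi_{t+1}=(1+\tau_t)\Pi_t$, with $\tau_t\ge0$ chosen below. Since $(w_j^\star)^2\gtrsim1/j$, a small $\epsilon$ gives $y_0\le x_0/2$ coordinatewise. Set

$$z_t=(\mathrm{Id}-cH)^t(x_0-y_0).$$

The component $z$ contributes nothing to $d-cG$. The first form in (5) therefore shows that the defect of $x$ is at most the defect of $y$ minus $\frac{\lambda^2}2\langle Hy,Hz\rangle$. The step of $y$ is $\mu Hy-\tau(\mathrm{Id}-\mu H)y$, so the second form in (5) gives

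$$\mathcal D(G,d)\le\tau^2\|y\|^2+s^2\tau\langle y,Hy\rangle-s^2\mu\|Hy\|^2-\tfrac{\lambda^2}2\langle Hy,Hz\rangle . \tag{11}$$

In particular, steps with $\tau=0$ are admissible.

Put $\nu=\frac12\min\{1,1/\alpha\}$. For $p=0,1,2$, we claim

$$\langle y_t,H^py_t\rangle=\frac{\Pi_t^2\,\Gamma(p+\vartheta)}{\alpha\sigma_1^\vartheta(2\mu t)^{p+\vartheta}}\big(1+O(t^{-2\nu})\big). \tag{12}$$

Indeed, the summand $\sigma_j^p(1-\mu\sigma_j)^{2t}j^{-1-\alpha\vartheta}$ is unimodal in the real variable $j\ge1$, with maximum $O(t^{-p-\vartheta-1/\alpha})$. The sum differs from the corresponding integral by at most twice this maximum. That integral is

$$\frac1{\alpha\sigma_1^\vartheta}\int_0^{\sigma_1}u^{p+\vartheta-1}(1-\mu u)^{2t}\,du .$$

Extending it to $1/\mu$ adds an exponentially small term and gives a beta integral. The estimate $\mathrm B(a,2t+1)=\Gamma(a)(2t)^{-a}(1+O(1/t))$ proves (12).

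For $\tau_t=a_t/t$ with $a_t$ bounded, the first three terms of (11) now sum to

$$\frac{\|y_t\|^2}{t^2}\big(\psi(a_t)+O(t^{-2\nu})\big),\qquad \psi(a)=a^2+\frac{s^2\vartheta}{4\mu}(2a-1-\vartheta). \tag{13}$$

Since $1-\vartheta=4\mu/(\mu+1)^2$, we have $\psi(\vartheta)=0$. Also $\psi'(\vartheta)>0$.

*Case $\zeta>1-\vartheta$.* Take $\tau_t=0$ before a large fixed time, and $a_t=\vartheta-t^{-\nu}$ afterwards. Then (13) is negative at the later times, so the run is admissible. Moreover $\Pi_t\asymp t^\vartheta$.

*Case $\zeta=1-\vartheta$.* Take $\tau_0=\tau_1=0$ and $a_t=\vartheta+1/\log t$ for $t\ge2$. Then $\Pi_t\asymp\epsilon t^\vartheta\log(2t)$, and (13) is at most

$$C\,\Pi_t^2t^{-2-\vartheta}/\log t\le C'\epsilon\,\Pi_tt^{-2}.$$

For $j\ge t^{1/\alpha}$, both $(1-\mu\sigma_j)^t$ and $(1-c\sigma_j)^t$ are at least $1-c\sigma_1>0$. Thus $y_{t,j}z_{t,j}\gtrsim\Pi_t/j$. Summing over $t^{1/\alpha}\le j\le2t^{1/\alpha}$ gives

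$$\langle Hy_t,Hz_t\rangle\gtrsim\Pi_tt^{-2}.$$

These constants do not depend on $\epsilon$, so (11) is nonpositive when $\epsilon$ is small.

In both cases, $\|y_t\|\asymp R_t$ follows from (12). ∎

**Upper bounds in Theorem 2.2.** Only the three middle rows remain. Follow Lemma B.8 for $n$ steps, with $n$ large, and let $I=\{j\le2n^{1/\alpha}\}$. The coordinates in $[n^{1/\alpha},2n^{1/\alpha}]$ give

$$\|x_{n,I}\|\ge\|y_{n,I}\|\ge c_1R_n$$

for a constant $c_1>0$.

For $m=\lceil Mn^{1/\alpha}\rceil$, we have $\|y_{n,>m}\|\lesssim M^{-\alpha\vartheta/2}R_n$. Fix $M\ge2$ so that this norm is at most $\epsilon_0c_1R_n/2$. Let $J$ be the largest integer with $\|w^\star_{\le J}\|\le\epsilon_0c_1R_n/2$. The possibly empty set $L=\{m<j\le J\}$ then satisfies $\|x_{n,L}\|\le\epsilon_0\|x_{n,I}\|$.

Erase $L$ in $O(n)$ steps by Lemma B.3. Next apply Lemma B.5 to the first $m$ coordinates, with $r=(1+1/k)^\alpha<\chi$, while taking $d_j=G_j$ elsewhere. This needs $O(1/\sigma_m)=O(n)$ steps.

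Choose $n\asymp T$ so that these stages end by time $T/2$, and then use supervised steps. At time $T$:

- The first $k$ coordinates have loss at most $F_0(1-\sigma_k)^T$.
- The coordinates $k<j\le\max\{m,J\}$ are zero.
- All later coordinates have shrunk since time $n$.

Consequently,

$$F_T\lesssim(1-\sigma_k)^T+\sigma_J\|y_n\|^2+J^{-\alpha\zeta}.$$

If $\zeta<1$, then (9) gives $J^{\alpha(1-\zeta)}\asymp R_T^2$, so $F_T\lesssim R_T^{-2\zeta/(1-\zeta)}$. If $\zeta=1$, then $\log J\asymp T^\vartheta$, so $F_T\le e^{-\Omega(T^\vartheta)}$. Both bounds match (10). ∎

### B.6 Frozen least-squares teachers

Put $\theta_j=\sigma_j/b_j$. Under (4), the error evolves by

$$x_j^+=M_j(\theta)x_j,\qquad M_j(\theta)=1-\sigma_j-\lambda\theta b_j,$$

where

$$\theta=\sum_j\pi_j\theta_j,\qquad \pi_j=\frac{b_j^2x_j^2}{\sum_ib_i^2x_i^2}.$$

For a non-overshooting teacher, every multiplier $M_j(\theta)$ lies in $(0,1)$. Scaling all weights by the same factor does not change the run.

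**Lemma B.9 (A frozen teacher that climbs).** *Fix $k\le m\le N$. Set $b_j=\sigma_j$ for $j\le m$, and define the remaining weights by*

$$\frac{b_{j-1}}{b_j}=\frac{1-j^{-2}}{\lambda}\left(\chi-\frac{\sigma_{j-1}}{\sigma_j}\right),\qquad j>m. \tag{14}$$

*If this teacher is non-overshooting and no coordinate of $x_0$ vanishes, then $F_t^{1/t}\to(1-\chi\sigma_m)^2$.*

*Proof.* The ratio (14) lies in $(0,1)$. Thus $\theta_j=1$ for $j\le m$, and $\theta_j$ decreases afterwards. We show by downward induction on $j>m$ that $x_{t,j}/x_{t,j-1}\to0$, which implies $\pi_j\to0$.

Suppose $\pi_i\to0$ for all $i>j$. Then $\liminf\theta\ge\theta_j$. The difference $M_{j-1}(\theta)-M_j(\theta)$ increases with $\theta$, and at $\theta_j$ it equals

$$\sigma_j\left(\chi-\frac{\sigma_{j-1}}{\sigma_j}-\lambda\frac{b_{j-1}}{b_j}\right)>0 .$$

Hence $M_j/M_{j-1}$ is eventually bounded by a constant below one. This completes the induction.

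It follows that $\theta\to1$. For $j\le m$, the multipliers tend to $1-\chi\sigma_j\le1-\chi\sigma_m$. All later coordinates are $o(|x_{t,m}|)$. ∎

**Lemma B.10 (An attracting coordinate).** *Suppose the eigenvalues are distinct and the teacher is non-overshooting. Let $l$ minimize $\sigma_jb_j^\lambda$. Then $F_t^{1/t}\to(1-\chi\sigma_l)^2$ on a nonempty open set of targets, and $\sigma_l^{\chi}\le\lambda^{-\lambda}\sigma_N$.*

*Proof.* For $j\ne l$, the weighted arithmetic–geometric mean inequality gives

$$\sigma_j+\lambda\theta_lb_j\ge\chi\sigma_l\left(\frac{\sigma_jb_j^\lambda}{\sigma_lb_l^\lambda}\right)^{1/\chi}\ge\chi\sigma_l .$$

Equality throughout would force $\sigma_j/\sigma_l=b_j/b_l=1$. Therefore $0<M_j(\theta_l)<M_l(\theta_l)$.

By continuity, on a sufficiently narrow cone $\{|x_j|<\delta|x_l|\text{ for all }j\ne l\}$, every ratio $|x_j/x_l|$ contracts by a fixed factor. The cone is invariant and $\theta\to\theta_l$, which gives the stated rate.

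The non-overshooting condition implies $b_N/b_l<1/(\lambda\sigma_l)$. By the choice of $l$,

$$\sigma_l\le\sigma_N(b_N/b_l)^\lambda\le\sigma_N(\lambda\sigma_l)^{-\lambda}.$$

Rearranging proves the last claim. ∎

**Proof of Theorem 2.3.** For (a), apply Lemma B.9 with $m=k$. Up to a common factor, its weights do not depend on $\eta$. They are therefore non-overshooting for small $\eta$.

For (b), take $m=\lceil MN^{1/\chi}\rceil$ with $M$ a large constant. For large $N$ we have $k\le m\le N$. Equation (14) gives $b_j/b_{j-1}=1+\alpha/(\lambda j)+O(j^{-2})$. Hence

$$b_N\le C\sigma_m(N/m)^{\alpha/\lambda}\le C\sigma_1M^{-\alpha\chi/\lambda},$$

with $C$ independent of $M$ and $N$. Fix $M$ so that $b_N\le\sigma_1$.

Now every $b_i\le\sigma_1$ and every $\theta_j\le1$. Thus $\sigma_i+\lambda b_i\theta_j\le\chi\sigma_1<1$, and the teacher is non-overshooting. Lemma B.9 gives the claimed rate because $\sigma_m\asymp\kappa^{-1/\chi}$.

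For the converse, Lemma B.10 and $\sigma_N<1/\kappa$ give $\sigma_l=O(\kappa^{-1/\chi})$ for every non-overshooting teacher. ∎
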